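\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{D_{\mathrm{kl}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Gain}{\mathrm{Gain}}

\title{Sharp Limits of Red-Green List Watermarking\\ with a Finite Hash Window and Finite Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

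\begin{document}
\maketitle

\begin{abstract}
We determine how much KL distortion a red-green list watermark needs to raise the fraction of green tokens from $\gamma$ to $\gamma+\Delta$. Cai et al.\ showed that a constant logit bias solves the token-level problem, and used a certainty equivalent relaxation to tune $\gamma$. A sampler that inspects future green lists can beat their optimum by an unbounded factor, but no sampler can beat the relaxation. Our main result gives the exact order of the remaining gap. Take a memoryless language model with enough entropy, a hash of the position and the last $h$ tokens, lookahead $L$ and text length $T$. The least distortion per token exceeds the certainty equivalent value by
\[
\Theta\big(\rho^{L}L^{-\nu}+\sigma^{h}+1/T\big),
\]
with an extra factor $h$ on the second term at one critical value of $\Delta$. The rates $\sigma<\rho<1$ are explicit in terms of R\'enyi entropies, and $\nu\in\{0,\frac12,\frac32\}$. The lower bound covers all samplers, and an online algorithm with restarts attains it. The same algorithm approaches the certainty equivalent value exponentially fast for language models with arbitrary memory, under a R\'enyi entropy condition.
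\end{abstract}

\section{Introduction}
Watermarks let the provider of a large language model (LLM) recognize its output. In the red-green list scheme \cite{kgw}, a secret key and a hash of the recent context select a green list at each position. The sampler favors green tokens, and the detector counts them. A larger count is easier to detect and costs more distortion.

Cai, Liu, Wang, Zhong and Li \cite{cai} cast this trade-off as a constrained optimization problem: minimize the KL divergence from the original model subject to an average increase $\Delta$ in green probability. They prove that a single logit bias is optimal. When the green masses are i.i.d., their DualGA algorithm reaches the optimum within $O(1/\sqrt T)$. To choose the list ratio $\gamma$, they replace each green mass by its mean, which gives their \emph{certainty equivalent} problem. Gloaguen et al.\ \cite{gloaguen} confirm the token-level optimality of the logit bias in a wider framework, and name the restriction to the token level as a limitation.

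These analyses take the green lists met along the text as given. However, the sampler holds the key, and its current token enters the hash of the next $h$ positions. It can therefore steer towards contexts whose likely tokens are already green. Search over several tokens is known to help in experiments \cite{kgw,watermax,ttmark}, but we know of no result that says how much it can help. This leads to the following questions: \textit{How far below the token-level optimum can the distortion go if the detector is left unchanged? How long must the hash window and the lookahead be to get there?}

Our contributions are as follows. In Section \ref{sec:main}, we pose the problem over whole sequences. For memoryless models we find the gap between its value and the certainty equivalent value up to constant factors, jointly in the hash window, the lookahead and the text length (Theorem \ref{thm:main}). The upper bound comes from Algorithm \ref{alg}, which also converges exponentially fast without any independence assumption on the model (Theorem \ref{thm:general}). In Section \ref{sec:disc}, we show that the saving over token-level schemes is unbounded, even when the green masses are exactly i.i.d.\ (Example \ref{ex}). We also show that our entropy threshold cannot be lowered (Proposition \ref{prop:threshold}). Appendix \ref{app:lit} discusses earlier work and the origin of our tools, and the other appendices contain the proofs.

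\subsection{Model Setup}
Let $\V$ be a finite vocabulary. Fix a prompt and denote its tokens by $y_i$, $i\le0$, padded if necessary. A language model (LM) $p$ specifies the law of the next token after every prefix. We generate $T$ tokens, with no early termination. The LM is \emph{memoryless} if all its next-token laws equal one distribution $\mu$.

Fix $\gamma\in(0,1)$ with $\gamma|\V|$ an integer, and a \emph{hash window} $h\ge1$. The key $K$ consists of independent uniformly random subsets $K_{t,u}\subset\V$ of size $\gamma|\V|$, one for each position $t$ and each $u\in\V^h$. We write $\PP$ for its law and $K_t=(K_{t,u})_u$. The window and the color of a text $y$ at position $t$ are
\[
W_t(y)=(y_{t-h+1},\dots,y_t),\qquad \xi_t(y)=\mathbf 1\{y_t\in K_{t,W_{t-1}(y)}\}.
\]
The scheme in \cite{cai} has $h=1$. We add the position to the seed so that the colors of every fixed text are exactly i.i.d.\ Bernoulli$(\gamma)$. The error analysis in \cite{cai} uses this property, which can fail when a repeated context reuses a list \cite{fernandez}.

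\begin{definition}
A \emph{watermark} is a conditional law $q(\cdot\mid K)$ of the text $Y\in\V^T$. It has \emph{lookahead} $L\in\{0,1,\dots,\infty\}$ if, for every $t$, the law of $Y_{\le t}$ given $K$ depends only on $K_{\le t+L}$.
\end{definition}

The sampler may know the whole LM and use unlimited computation. The algorithms of \cite{kgw,cai} that sample from biased logits have $L=0$. Logarithms are natural, $x\wedge y=\min\{x,y\}$, and $H(\mu)$ is the Shannon entropy.

\section{Trade-off between Distortion, Hash Window and Lookahead}\label{sec:main}

\subsection{Sequence-Level Optimization Formulation}
Let $\Q$ be the joint law of $(K_{\le T},Y_{\le T})$ under a watermark $q$. Define
\[
\Dist(q)=\frac1T\,\E_{\PP}\,\KL\big(q(\cdot\mid K)\,\|\,p\big),\qquad
\Gain(q)=\frac1T\sum_{t=1}^T\E_{\Q}\,\xi_t(Y)-\gamma .
\]
When $L=0$, these are the expectations of the objective and of the constraint function DG in \cite{cai}. For $0<\Delta<1-\gamma$ we study
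\begin{equation}\label{eq:opt}
\OPT_{h,L}(\Delta)=\inf\{\Dist(q):\ q\text{ has lookahead }L,\ \Gain(q)\ge\Delta\}.
\end{equation}
Put $a=\gamma+\Delta$ and
\[
w_1=\frac a\gamma,\qquad w_0=\frac{1-a}{1-\gamma},\qquad
d(\Delta)=a\log w_1+(1-a)\log w_0,\qquad \lambda=d'(\Delta)=\log\frac{w_1}{w_0}.
\]
Then $d(\Delta)$ is the value of the certainty equivalent problem of \cite{cai}, and $\lambda$ is its optimal bias. We also write $w(\xi)$ for $w_\xi$.

The \emph{planted law} $\PP^*$ first draws $Y\sim p$. It then tilts the lists read by $Y$ so that each token is green with probability $a$:
\[
\PP^*(k_{\le t},y_{\le t})=\PP(k_{\le t})\,p(y_{\le t})\prod_{i\le t}w(\xi_i(y)),\qquad t\ge1 .
\]
In general this is not a watermark, since it changes the law of the key. It is the law that a good watermark has to imitate.

\begin{proposition}\label{prop:identity}
For every LM and every watermark,
\[
\Dist(q)=d(\Delta)+\lambda\big(\Gain(q)-\Delta\big)+\frac1T\KL(\Q\,\|\,\PP^*).
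\]
In particular, $\OPT_{h,L}(\Delta)\ge d(\Delta)$.
\end{proposition}

\subsection{Exact Order of the Optimal Distortion}

\begin{assumption}\label{as}
(a) The LM is memoryless and $\mu$ is not uniform on $\V$. (b) $H(\mu)>d(\Delta)$.
\end{assumption}

Under (a), the green masses met by any watermark with $L=0$ are i.i.d., as assumed in \cite{cai}. If $\mu$ is uniform on $\V$, all green masses equal $\gamma$ and the constant bias already attains $d(\Delta)$. Define
\[
m(s)=\Big(\sum_{v\in\V}\mu(v)^{1+s}\Big)\big(aw_1^s+(1-a)w_0^s\big).
\]
This function is strictly convex, with $m(0)=1$ and $m'(0)=d(\Delta)-H(\mu)<0$. Let
\[
\rho=\min_{0\le s\le1}m(s),\qquad
\kappa=\max\{s\in[0,1]:m(s)\le1\},\qquad
\sigma=\sum_v\mu(v)^{1+\kappa},
\]
and set $A_\infty=0$ and
\[
A_L=\frac{\rho^L}{(L+1)^{\nu}},\quad
\nu=\begin{cases}0,&m'(1)<0,\\ 1/2,&m'(1)=0,\\ 3/2,&m'(1)>0,\end{cases}
\qquad\quad
B_h=\begin{cases}\sigma^h,&m(1)\ne1,\\ h\,\sigma^h,&m(1)=1.\end{cases}
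\]

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, there are positive constants $c,C,n_0$, depending only on $(\mu,\gamma,\Delta)$, such that
\[
c\Big(A_L+B_h+\frac1T\Big)\ \le\ \OPT_{h,L}(\Delta)-d(\Delta)\ \le\ C\Big(A_L+B_h+\frac1T\Big).
\]
The lower bound holds for all $h,T\ge1$ and $0\le L\le\infty$. The upper bound holds whenever $h,L,T\ge n_0$.
\end{theorem}

The theorem has three consequences for the design of watermarks.
\begin{itemize}
\item Neither resource can replace the other. With the previous-token hash, a gap remains even if the sampler sees the whole key. A gap of at most $\varepsilon$ requires $h\ge(1-o(1))\log\varepsilon/\log\sigma$. Since one substitution can alter $h+1$ colors, this quantifies what the robustness of a short hash costs in distortion.
\item The sampler should look further ahead than the hash reaches. If $s_0$ attains $\rho$, then $s_0\le\kappa$, so $\rho>\sum_v\mu(v)^{1+s_0}\ge\sigma$. The gap keeps falling exponentially in $L$ until $L\approx h\log\sigma/\log\rho$, which exceeds $h$. Once $A_L\le B_h$, further lookahead changes the gap by at most a constant factor.
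\item The two rates change form at different strengths. For weak watermarks, both are governed by the collision probability $\sum_v\mu(v)^2$. The lookahead rate changes form at $m'(1)=0$, and the hash rate at $m(1)=1$.
\end{itemize}

\subsection{Online Algorithm with Restarts}
Suppose that $y_{\le r}$ has been emitted and $K_{\le t}$ has been read, where $r\le t$. Give each continuation $y_{r+1},\dots,y_t$ the \emph{weight}
\[
p(y_{r+1},\dots,y_t\mid y_{\le r})\prod_{i=r+1}^t w(\xi_i(y)).
\]
Let $Z_{r,t}$ be the total weight, with $Z_{r,r}=1$. Let $Z_{r,t}(u)$ be the weight of the continuations with $W_t=u$. The normalized weights form the posterior law of the continuation under $\PP^*$. Also, $Z_{r,t}$ is the conditional density of $(K_{r+1},\dots,K_t)$ under $\PP^*$ relative to $\PP$.

Algorithm \ref{alg} samples each token from this posterior as late as the lookahead allows. It tracks the likelihood ratio $R$ of the planted law against the true law. When $R$ falls below $1/2$, it emits all pending tokens and starts afresh. The restart caps the cost of an unlucky stretch of lists. For $L=0$, the algorithm is the soft watermark with bias $\lambda$.

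\begin{algorithm}[ht]
\caption{Delayed posterior sampling with restarts}\label{alg}
\begin{algorithmic}[1]
\Require LM $p$, key $K$, lookahead $L$, length $T$, target $\Delta$ (which fixes $w_0,w_1$)
\State $r\gets0$, $R\gets1$
\For{$t=1,\dots,T$}
\State Read $K_t$ and set $R\gets R\cdot Z_{r,t}/Z_{r,t-1}$
\If{$R<1/2$ or $t=T$}
\State $r'\gets t$, $R\gets1$ \Comment{the current phase ends}
\Else
\State $r'\gets\max\{r,t-L\}$
\EndIf
\State Draw $y_{r+1},\dots,y_t$ with probability proportional to its weight
\State Emit $y_{r+1},\dots,y_{r'}$, discard the rest, and set $r\gets r'$
\EndFor
\end{algorithmic}
\end{algorithm}

Each step involves at most $|\V|^{L+1}$ continuations. For a memoryless LM, dynamic programming over windows takes $O((L+1)|\V|^{h+1})$ operations per step.

\subsection{Algorithm Analysis and the Matching Lower Bound}
Both bounds depend on how well the planted law can predict which list will be read next. Define the posterior of the window and its \emph{overlap} by
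\[
\pi_{r,t}(u)=\PP^*\big(W_t(Y)=u\mid K_{\le t},Y_{\le r}\big)=\frac{Z_{r,t}(u)}{Z_{r,t}},\qquad
O_{r,t}=\sum_u\pi_{r,t}(u)^2 .
\]
Let $\HH_r$ be the $\sigma$-field of $(K_{\le r},Y_{\le r})$. Let $o_n$ be the supremum of $\E^*[O_{r,r+n}\mid\HH_r]$ over all $r$ and all histories of positive probability. For a given $L$, let $\F_t$ be the $\sigma$-field of $(K_{\le t},Y_{\le t-L})$, and put $O_t=O_{\max\{t-L,0\},t}$.

\begin{proposition}\label{prop:upper}
Let $p$ be any LM. Suppose that $o_{n\wedge L}\le b(\varrho^n+\varepsilon)$ for all $n\ge0$, where $0<\varrho<1$ and $\varepsilon\ge1/T$. There are $C,\varepsilon_0>0$, depending only on $(b,\varrho,\gamma,\Delta)$, with the following property. If $\varepsilon\le\varepsilon_0$, a mixture of two runs of Algorithm \ref{alg}, with targets $\Delta\pm O(\sqrt\varepsilon)$, has gain $\Delta$ and distortion at most $d(\Delta)+C\varepsilon$.
\end{proposition}

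\begin{proposition}\label{prop:lower}
Let Assumption \ref{as}(a) hold. Suppose that, for some $n\ge1$, we have $\sum_{j<n}o_{j\wedge L}\le b$, and $\E^*[O_t\mid\F_r]\ge\varepsilon$ whenever $t\ge r+n$. Then every watermark with lookahead $L$ satisfies
\[
\KL(\Q\,\|\,\PP^*)\ge c\,(1+T\varepsilon),
\]
where $c>0$ depends only on $(b,\mu,\gamma,\Delta)$.
\end{proposition}

Theorem \ref{thm:main} follows from these propositions and two-sided estimates of the overlap.

\begin{lemma}\label{lem:overlap}
Under Assumption \ref{as}, the following hold with constants depending only on $(\mu,\gamma,\Delta)$.
\begin{itemize}
\item[(a)] $\E^*[O_{r,r+n}\mid\HH_r]\ge cA_n$ for all $r,n\ge0$.
\item[(b)] There is an integer $C_0$ such that $\E^*[O_{0,t}\mid K_{\le r}]\ge cB_h$ whenever $t\ge r+C_0h$.
\item[(c)] $o_n\le C(A_n+B_h)$ for all $n\ge0$.
\end{itemize}
\end{lemma}

Proposition \ref{prop:upper} does not need a memoryless LM. With a cruder estimate of the overlap, it gives a guarantee that allows arbitrary dependence on the context, as well as some deterministic tokens.

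\begin{theorem}\label{thm:general}
Let $s\in(0,1]$ and $D=s^{-1}\log(aw_1^s+(1-a)w_0^s)$. Suppose that, for some $H_0>D$ and $b\ge1$,
\[
\sum_{z\in\V^n}p(z\mid y_{\le r})^{1+s}\le b\,e^{-snH_0}
\]
for all $n$ and all prefixes $y_{\le r}$ of positive probability. Then, for $h,L,T\ge n_0$,
\[
0\le\OPT_{h,L}(\Delta)-d(\Delta)\le C\Big(e^{-\frac{s}{1+s}(H_0-D)L}+e^{-\frac s{1+s}H_0h}+\frac1T\Big),
\]
where $C$ and $n_0$ depend only on $(s,b,H_0,\gamma,\Delta)$.
\end{theorem}

\section{Discussions on Token-Level Optimality and Entropy}\label{sec:disc}

\subsection{Comparison with Token-Level Watermarks}
The next statement is the optimality of the constant bias from \cite{cai}, in the form we need.

\begin{proposition}\label{prop:token}
Let the LM be memoryless, and let $G$ be the $\mu$-mass of a uniformly random list. For every $\delta\ge0$ and every watermark with $L=0$,
\[
\Dist(q)\ge\delta\big(\gamma+\Gain(q)\big)-\E\log(1-G+Ge^\delta),
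\]
with equality for the soft watermark with bias $\delta$.
\end{proposition}

\begin{example}\label{ex}
Let $|\V|=2$, $\gamma=1/2$, $\Delta<e^{-2}$ and $\mu=(1-\Delta^2,\Delta^2)$. Then Assumption \ref{as} holds, and for all $h$ and $T$,
\[
\Delta\log\frac{2}{e\Delta}\le\OPT_{h,0}(\Delta)<\infty,\qquad\text{while}\qquad d(\Delta)\le4\Delta^2 .
\]
\end{example}

By Theorem \ref{thm:main}, long enough windows and lookahead thus reduce the distortion by a factor of order at least $\Delta^{-1}\log(1/\Delta)$. At $\Delta=0.1$, every token-level scheme pays at least $0.199$ nats per token, whereas $d(\Delta)<0.021$. This is consistent with \cite{cai}, whose benchmark fixes the realized green masses. The saving comes from influencing those masses.

\subsection{The Entropy Threshold}
\begin{proposition}\label{prop:threshold}
If the LM is memoryless and $H(\mu)<d(\Delta)$, then $\OPT_{h,L}(\Delta)\ge d(\Delta)+c$ for all $h,L,T$, where $c=c(\mu,\gamma,\Delta)>0$.
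\end{proposition}

\subsection{Detection Error and Marginal Distortion}
For any laws $P,Q$ and any event $E$, data processing gives
\begin{equation}\label{eq:dp}
\KL(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\end{equation}
A feasible watermark with distortion at most $d(\Delta)+\varepsilon$ has $\KL(\Q\|\PP^*)\le T\varepsilon$. By \eqref{eq:dp} and Hoeffding's inequality under $\PP^*$, its green fraction falls below $a-\eta$ with probability at most $(\varepsilon+T^{-1}\log2)/(2\eta^2)$. So the gain is realized on most texts. Moreover, the text has law $p$ under $\PP^*$, so the key-averaged law of the watermarked text is within KL divergence $T\varepsilon$ of $p$. The KL criterion and the marginal criterion, which \cite{cai} contrasts, are therefore compatible near $d(\Delta)$.

\section{Conclusion}
Given enough entropy, the certainty equivalent value of \cite{cai} is the limiting price of the red-green detector. For memoryless models, we found the additional price of a finite hash window, finite lookahead and finite length up to constant factors. For models with memory we proved exponential convergence, but we do not claim that the exponents in Theorem \ref{thm:general} are sharp. Our results use an ideal hash that includes the position, and Algorithm \ref{alg} would need an approximate implementation on large vocabularies.

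\appendix
\section{Related Literature}\label{app:lit}

\paragraph{Optimality of Watermarks.}
The closest works are \cite{cai,gloaguen}, which prove token-level KL optimality of the logit bias. Wouters \cite{wouters} optimizes against log-perplexity, and Wang et al.\ \cite{wang} calibrate the list ratio and the bias under a token-wise KL budget. The sequence-level limits in \cite{huang,he} allow the detector to be redesigned and constrain the key-averaged law of the text. They involve neither a hash window nor a lookahead.

\paragraph{Watermarking Several Tokens at Once.}
Kirchenbauer et al.\ \cite{kgw} combine their bias with beam search, and WaterMax \cite{watermax} selects among sampled chunks. TTMark \cite{ttmark} watermarks token pairs with a pairwise detector. Kim et al.\ \cite{kim} account for the effect of a token on its neighbors' lists in diffusion models. The idea of looking ahead is thus not new. Our contribution is its exact limit.

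\paragraph{Directed Polymers.}
The total weight $Z_{0,T}$ is the partition function of a directed polymer. For $h,L\ge T$ the polymer lives on a tree. In that case, convergence to $d(\Delta)$ and the threshold $H(\mu)$ correspond to the classical weak disorder criterion \cite{kp,ds}. Cook and Derrida \cite{cook} study related products of sparse random matrices by the methods of statistical physics. Our planted law is the spine change of measure \cite{kp,lpp}. The comparison between increments of $\log Z$ and the overlap is due to \cite{ch,csy}. The powers $0,\frac12,\frac32$ are those of subcritical branching processes in a random environment \cite{gkv}, and the role of the root of $m(s)=1$ is familiar from \cite{kesten}. The new parts are the two-sided reduction of the constrained problem with lookahead to the overlap, and overlap estimates that are sharp uniformly in $h$.

\paragraph{Coding Exponents.}
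The exponent $-\log\rho$ has the form of the soft covering exponent of random block codes \cite{ptm,yassaee}. Its difference from $-\log\sigma$ parallels the difference between block and convolutional coding exponents \cite{forney}. We do not use these results.

\section{Proofs in Section \ref{sec:main}}
Constants $c,C>0$ may change from line to line and never depend on $h,L,T$. We write $W_t=W_t(Y)$ and $\xi_t=\xi_t(Y)$. We use three facts throughout.

First, under $\PP^*$ the colors $\xi_t$ are i.i.d.\ Bernoulli$(a)$ and independent of $Y$. Given $(Y,\xi)$, all lists are independent, and those not read by $Y$ are uniform.

Second, the density of $K_{t+1}$ under $\PP^*(\cdot\mid K_{\le t},Y_{\le r})$ relative to $\PP$ is
\begin{equation}\label{eq:step}
\frac{Z_{r,t+1}}{Z_{r,t}}=\sum_u\pi_{r,t}(u)\,\varphi_u .
\end{equation}
Here $\varphi_u$ is the average of $w(\mathbf 1\{v\in K_{t+1,u}\})$ over the posterior law of the next token $v$ given $W_t=u$. When $K_{t+1}$ is drawn from $\PP$, the $\varphi_u$ are independent, have mean $1$, and lie in $[w_0,w_1]$. Hence \eqref{eq:step} lies in $[w_0,w_1]$ and has variance at most $w_1^2O_{r,t}$. Under Assumption \ref{as}(a), the variance equals $v_0O_{r,t}$, where $v_0=(w_1-w_0)^2\operatorname{Var}\mu(K_{1,u})>0$.

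Third, Jensen's inequality gives $O_{r,t}\le\E^*[O_{r',t}\mid K_{\le t},Y_{\le r}]$ for $r\le r'\le t$. So $o_n$ is nonincreasing, with $o_0=1$. Revealing the tokens up to $\max\{r,t-L\}$ shows in the same way that
\begin{equation}\label{eq:mono}
\E^*[O_t\mid\F_r]\le o_{(t-r)\wedge L}\qquad(r\le t).
\end{equation}

\subsection{Proof of Proposition \ref{prop:identity}}
\begin{proof}
We have $\log\frac{d\Q}{d\PP^*}=\log\frac{q(Y\mid K)}{p(Y)}-\sum_t\log w(\xi_t)$ and $\log w(\xi)=d(\Delta)+\lambda(\xi-a)$. Take expectations under $\Q$ and note that $\lambda>0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
Run Algorithm \ref{alg} with a target $\Delta'$ such that $|\Delta'-\Delta|\le\varepsilon^{1/3}$. Token $j$ is emitted before $K_{j+L+1}$ is read, so the lookahead is $L$. In this proof, $\PP^*$, $w_0'$, $w_1'$ and $o'_n$ refer to the target $\Delta'$.

\emph{Step 1: the hypothesis is stable.} The conditional mean of the overlap is $\E_\PP\big[\sum_uZ_{r,r+n}(u)^2/Z_{r,r+n}\big]$. Changing the target multiplies each weight by a factor between $e^{-Cn\varepsilon^{1/3}}$ and $e^{Cn\varepsilon^{1/3}}$. Let $n_1=\lceil\log\varepsilon/\log\varrho\rceil$. If $\varepsilon_0$ is small, then $o'_n\le2o_n$ for $n\le n_1$. By monotonicity, for all $n$,
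\[
o'_{n\wedge L}\le2o_{n\wedge n_1\wedge L}\le2b(\varrho^n+2\varepsilon).
\]
With $N=\lceil1/\varepsilon\rceil$, we obtain $(w'_1)^2\sum_{n<N}o'_{n\wedge L}\le C_1$.

\emph{Step 2: each phase has bounded cost.} Factor the probability of an outcome, under both $\Q$ and $\PP^*$, in the order in which the algorithm reads lists and emits tokens. The token factors agree. The ratios of the list factors are given by \eqref{eq:step}. Hence $d\PP^*/d\Q$ is the product of the final values of $R$ over all phases. Each final value is at least $w'_0/2$. So
\[
\KL(\Q\|\PP^*)\le\log(2/w_0')\cdot\E_\Q[\text{number of phases}].
\]

\emph{Step 3: there are few phases.} Condition on the history $\HH_r$ at the start of a phase. Let $\Q^\circ$ be the law of the next $N$ steps when phases are never ended. Then $R$ is the likelihood ratio $d\PP^*/d\Q^\circ$ of the revealed variables, and $1/R$ is a martingale of mean $1$ under $\PP^*$. Let $E$ be the event that $R\ge1/2$ during all $N$ steps. The maximal inequality gives $\PP^*(E)\ge1/2$.

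A density $f$ satisfies $\E[f\log f]\le\operatorname{Var}f$. By \eqref{eq:step} and Step 1, on the variables revealed in these $N$ steps,
\[
\KL(\PP^*\|\Q^\circ)\le(w'_1)^2\sum_{n<N}o'_{n\wedge L}\le C_1 .
\]
Now \eqref{eq:dp} gives $\Q^\circ(E)\ge e^{-2C_1}/4$. So each phase, given its past, lasts at least $N$ steps or ends at time $T$ with probability at least $e^{-2C_1}/4$. At most $T/N+1\le2T\varepsilon$ phases can do so. The expected number of phases is therefore at most $8e^{2C_1}T\varepsilon$. Thus $\KL(\Q\|\PP^*)\le C_2T\varepsilon$, uniformly in $\Delta'$.

\emph{Step 4: meeting the constraint.} Let $g$ be the gain of this run. Under $\PP^*$ the colors are i.i.d.\ Bernoulli$(\gamma+\Delta')$. Data processing, superadditivity and Pinsker's inequality give $2T(g-\Delta')^2\le\KL(\Q\|\PP^*)$. So $|g-\Delta'|\le\eta:=\sqrt{C_2\varepsilon}$. By Proposition \ref{prop:identity} and the convexity of $d$, the distortion is at most
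\[
d(\Delta')+d'(\Delta')(g-\Delta')+C_2\varepsilon\le d(g)+C_2\varepsilon .
\]
For small $\varepsilon_0$ we have $\eta\le\varepsilon^{1/3}$, so we may take $\Delta'=\Delta\pm\eta$. The two gains satisfy $g_-\le\Delta\le g_+$ and $|g_\pm-\Delta|\le2\eta$. Mix the two watermarks so that the gain is $\Delta$. Mixing preserves the lookahead, and $\Dist$ is convex. Since $d''$ is bounded near $\Delta$, the mixture has distortion at most $d(\Delta)+C\eta^2+C_2\varepsilon$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
We may assume that the divergence is finite. Under $\Q$, the lookahead constraint makes $K_{t+1}$ independent of $\F_t$, with law $\PP$. Under $\PP^*$, its conditional density is \eqref{eq:step}. Apply the chain rule along $\F_0,\ \F_0\vee\sigma(K_1),\ \F_1,\dots$ and drop the nonnegative terms for the tokens. Since $-\log x\ge1-x+(x-1)^2/(2w_1^2)$ on $(0,w_1]$, we obtain
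\begin{equation}\label{eq:chain}
\KL(\Q\|\PP^*)\ge c_1\,\E_\Q\sum_{t=0}^{T-1}O_t,\qquad c_1=\frac{v_0}{2w_1^2}.
\end{equation}
As $O_0=1$, the divergence is at least $c_1$.

The watermark can try to steer away from large overlaps, but this also costs divergence. Let $\theta=\min\{c_1,1/(2b)\}$. The Donsker--Varadhan inequality gives
\[
\KL(\Q\|\PP^*)\ge-\theta\,\E_\Q\sum_{t<T}O_t-\log\E^*\exp\Big(-\theta\sum_{t<T}O_t\Big).
\]
Adding \eqref{eq:chain}, we get $2\KL(\Q\|\PP^*)\ge-\log\E^*\exp(-\theta\sum_{t<T}O_t)$.

For $r=0,2n,4n,\dots$ with $r+2n\le T$, put $N_r=\sum_{t=r+n}^{r+2n-1}O_t$. This variable is $\F_{r+2n}$-measurable, and $\E^*[N_r\mid\F_r]\ge n\varepsilon$. Expand $N_r^2$, condition each product at the earlier of its two times, and use \eqref{eq:mono}. This gives $\E^*[N_r^2\mid\F_r]\le2b\,\E^*[N_r\mid\F_r]$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E^*[e^{-\theta N_r}\mid\F_r]\le1-(\theta-\theta^2b)\,\E^*[N_r\mid\F_r]\le e^{-\theta n\varepsilon/2}.
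\]
Iterating over the blocks yields $\KL(\Q\|\PP^*)\ge\frac\theta4\lfloor T/(2n)\rfloor n\varepsilon$. By \eqref{eq:mono} we have $\varepsilon\le o_{n\wedge L}$, so $n\varepsilon\le b$. Hence the divergence is at least $\frac\theta4(T\varepsilon/2-b)$. Together with the bound $c_1$, this proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:overlap}}
Write $Z_t=Z_{0,t}$ and $X_t=\pi_{0,t}(W_t)$, so that $O_{0,t}=\E^*[X_t\mid K_{\le t}]$. Put
\[
M_i=\mu(Y_i)\,w(\xi_i),\qquad S_n=\sum_{i=1}^n\log M_i .
\]
Under $\PP^*$, $S$ is a random walk with bounded nonconstant steps, and $\E^*e^{sS_1}=m(s)$. Let $s_0\in(0,1]$ attain $\rho$. Let $\mu_{\min}$ and $\mu_{\max}<1$ be the smallest and largest positive values of $\mu$. For a string $u$, let $\mu(u)$ be the product of the probabilities of its tokens. Given $\HH_r$, the future is a planted model with a new prompt. So in parts (a) and (c) we may take $r=0$ with an arbitrary prompt.

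We need two auxiliary lemmas. Both are of a classical type (see \cite{gkv,kp}), and we prove them at the end of this subsection.

\begin{lemma}\label{lem:walk}
$\displaystyle cA_n\le\E^*\frac{e^{S_n}}{\sum_{k=0}^ne^{S_k}}\le\E^*\min_{0\le k\le n}e^{S_n-S_k}\le CA_n$.
\end{lemma}

\begin{lemma}\label{lem:neg}
$\E_\PP[1/Z_n]\le C$ for all $n\le h$.
\end{lemma}

\begin{proof}[Proof of Part (a)]
Extending by $Y_{t+1}$ the texts that end in $W_t$ gives $Z_{0,t+1}(W_{t+1})\ge Z_{0,t}(W_t)M_{t+1}$. In \eqref{eq:step}, every $\varphi_u$ with $u\ne W_t$ has conditional mean $1$ given $(K_{\le t},Y,\xi)$, and $\varphi_{W_t}\le w_1$. Hence
\[
\E^*\Big[\frac1{X_{t+1}}\,\Big|\,K_{\le t},Y,\xi\Big]\le\frac{1+w_1X_t}{X_tM_{t+1}} .
\]
Iterating, for $k\le t$ we get
\begin{equation}\label{eq:rec}
\E^*\Big[\frac1{X_t}\,\Big|\,K_{\le k},Y,\xi\Big]\le\frac{e^{S_k-S_t}}{X_k}+w_1\sum_{i=k}^{t-1}e^{S_i-S_t}.
\end{equation}
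Take $k=0$ and $t=n$. Since $X_0=1$, the right side is at most $2w_1\sum_{i=0}^ne^{S_i-S_n}$. Conditional Jensen and Lemma \ref{lem:walk} give $\E^*X_n\ge cA_n$.
\end{proof}

For a fixed end time $t$ and $0\le j\le t-h$, define
\begin{equation}\label{eq:Gamma}
\Gamma_j=\mu(W_{t-j})\,e^{S_t-S_{t-j}}=\prod_{i=t-j-h+1}^{t}\mu(Y_i)\prod_{i=t-j+1}^tw(\xi_i).
\end{equation}
Tokens and colors are independent under $\PP^*$. So the ratios $\Gamma_j/\Gamma_{j-1}$ are i.i.d.\ copies of $M_1$, independent of $\Gamma_0=\mu(W_t)$. Also, $\E^*\Gamma_0^\kappa=\sigma^h$ and $\mu_{\min}^h\le\Gamma_0\le\mu_{\max}^h$.

\begin{proof}[Proof of Part (b)]
If $k\ge r+h$, then $W_k$ has law $\mu^{\otimes h}$ and is independent of $K_{\le r}$. When $m(1)<1$ we have $\kappa=1$, and Jensen's inequality gives $\E^*[O_{0,t}\mid K_{\le r}]\ge\sum_{u\in\V^h}\mu(u)^2=B_h$.

Now let $m(1)\ge1$. Then $m(\kappa)=1$ and $m'(\kappa)>0$. Let $\mathcal B_j$ be the $\sigma$-field of the tokens and colors that appear in \eqref{eq:Gamma}. Fix $z\in[\mu_{\max}^h,1]$, and let $J$ be the least $j$ with $\Gamma_j\ge z$, or $\infty$ if there is none. This is a stopping time for $(\mathcal B_j)$, and $\Gamma_J\le w_1z$ when it is finite. Define
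\[
E=\Big\{J\le(C_0-1)h,\ \ \sum_{i=t-J}^{t-1}e^{S_i-S_t}\le C_1\Big\}\in\mathcal B_J .
\]
Since $t\ge r+C_0h$, this event involves only positions after $r$. So it is independent of $K_{\le r}$.

Let $\widehat\PP$ be obtained from $\PP^*$ by tilting each token by $\mu^\kappa$ and each color by $w^\kappa$. Because $m(\kappa)=1$, its density on $\mathcal B_j$ is $\Gamma_j^\kappa/\sigma^h$. Under $\widehat\PP$, both $\log\Gamma_j$ and $S_t-S_{t-j}$ are random walks in $j$ with bounded steps and drift $m'(\kappa)>0$. The first starts at or above $h\log\mu_{\min}$, and $\log z\le0$. By Chebyshev's inequality, $\widehat\PP(J\le(C_0-1)h)\ge3/4$ for a large constant $C_0$. The sum in $E$ is dominated by an almost surely finite series whose law does not depend on $h$ or $z$. So $\widehat\PP(E)\ge1/2$ for a large constant $C_1$, and
\[
\PP^*(E)=\sigma^h\,\widehat\E[\Gamma_J^{-\kappa};E]\ge\tfrac12\,\sigma^h(w_1z)^{-\kappa}.
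\]

Fix $j\le(C_0-1)h$ and let $k=t-j$, so that $k\ge r+h$. For each $u$, conditioning on $K_{\le k}$ shows that $\E^*[\mathbf 1\{W_k=u\}/X_k\mid K_{\le r}]\le1$. The tokens and colors after position $k$ are independent of $\HH_k$. Therefore
\[
\E^*[1/X_k\mid K_{\le r},\mathcal B_j]=\E^*[1/X_k\mid K_{\le r},W_k]\le1/\mu(W_k).
\]
Insert this into \eqref{eq:rec}. On $E\cap\{J=j\}$ we obtain
\[
\E^*[1/X_t\mid K_{\le r},\mathcal B_j]\le1/\Gamma_j+w_1C_1\le C_2/z .
\]
Markov's inequality, summed over $j$, gives
\[
\PP^*\big(X_t\ge z/(2C_2)\mid K_{\le r}\big)\ge\tfrac12\PP^*(E)\ge c\,\sigma^hz^{-\kappa}.
\]
If $m(1)>1$, take $z=1$. If $m(1)=1$, then $\kappa=1$, and integrating over $z\in[\mu_{\max}^h,1]$ produces the factor $h\log(1/\mu_{\max})$. In both cases $\E^*[X_t\mid K_{\le r}]\ge cB_h$.
\end{proof}

\begin{proof}[Proof of Part (c)]
Choose an integer $C_3$ with $\rho^{C_3}\le\sigma$. Since $o_n$ is nonincreasing and $A_{C_3h}\le B_h$, it suffices to treat $n\le C_3h$.

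\emph{Step 1: a lower bound on the total weight.} Fix $k\le n$ and condition on $\mathcal C_k=\sigma(K_{\le k},Y,\xi)$. Call a list $K_{i,u}$ with $i>k$ \emph{remote} if $u$, placed at positions $i-h,\dots,i-1$, differs from $Y$ at some position after $k$. The remote lists are conditionally i.i.d.\ uniform and independent of the other lists. We construct a variable $V_k$, determined by $\mathcal C_k$ and the remote lists, such that
\begin{equation}\label{eq:V}
Z_n\ge Z_kV_k,\qquad\E^*[1/V_k\mid\mathcal C_k]\le C .
\end{equation}
Cut the positions $k+1,\dots,n$ into at most $C_3$ consecutive segments of length at most $h$. At the first position of each segment, choose a token in the support of $\mu$ that differs from the token of $Y$ there. In the sum $Z_n/Z_k$, keep only the texts that use the chosen tokens. Replace the factor of each chosen token by its lower bound $\mu_{\min}w_0$. Call the result $V_k$.

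Every list after position $k$ that $V_k$ still uses has a chosen token in its window, so it is remote. Each segment multiplies the total by $\mu_{\min}w_0$ times a convex combination of variables, one for each entering window. Given $\mathcal C_k$ and the earlier segments, the coefficients are fixed, and each variable has the $\PP$-law of $Z_j$ for some $j<h$. The convexity of $1/x$ and Lemma \ref{lem:neg}, applied once per segment, prove \eqref{eq:V}.

\emph{Step 2: splitting by the last disagreement.} A text of length $n$ that ends in the window $W_n$ either equals $Y_{\le n}$, or last differs from it at some position $k\le n-h$. Let $U_k$ be the total weight of the latter texts. Then
\begin{equation}\label{eq:split}
X_n=\frac{e^{S_n}}{Z_n}+\sum_{k=1}^{n-h}\frac{U_k}{Z_n}.
\end{equation}
Since $Z_k\ge e^{S_k}$, \eqref{eq:V} gives $\E^*[e^{S_n}/Z_n\mid Y,\xi]\le Ce^{S_n-S_k}$ for every $k\le n$.

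A text counted in $U_k$ reads no remote list. At positions $k+1,\dots,k+h$, its window contains the disagreement, so it reads uniform lists and its color factors have mean $1$. Afterwards it has the colors of $Y$. So $\E^*[U_k/Z_k\mid\mathcal C_k]\le\Gamma_{n-h-k}$, with $t=n$ in \eqref{eq:Gamma}. Moreover, $U_k$ and $V_k$ are independent given $\mathcal C_k$. Hence $\E^*[U_k/Z_n\mid Y,\xi]\le C\,\Gamma_{n-h-k}$. Each term of \eqref{eq:split} is also at most $1$. By Lemma \ref{lem:walk},
\[
\E^*X_n\le CA_n+C\,\E^*f(\Gamma_0),\qquad\text{where } f(x)=\sum_{j\ge0}\E^*\big[1\wedge xe^{S_j}\big].
\]

\emph{Step 3: bounding $f$.} If $m(1)<1$, then $f(x)\le x\sum_jm(1)^j=Cx$, and $\E^*\Gamma_0=B_h$. Otherwise $e^{\kappa S_j}$ is a martingale, so $S$ reaches $[i,\infty)$ with probability at most $1\wedge e^{-\kappa i}$. From its first visit to $[i,i+1)$ onwards, the expected number of visits is at most $\sum_j\PP^*(S_j\ge-1)\le\sum_je^{s_0}\rho^j\le C$. So, for $0<x\le1$,
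\[
f(x)\le C\sum_{i\in\mathbb Z}(1\wedge xe^{i+1})(1\wedge e^{-\kappa i})\le
\begin{cases}Cx^\kappa,&\kappa<1,\\ Cx\,(1+\log(1/x)),&\kappa=1.\end{cases}
\]
Since $\E^*\Gamma_0^\kappa=\sigma^h$ and $\log(1/\Gamma_0)\le Ch$, we get $\E^*f(\Gamma_0)\le CB_h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Let $\widetilde\PP$ have density $e^{s_0S_n}/\rho^n$ on the first $n$ steps. If $m'(1)<0$, then $s_0=1$ and the tilted walk has negative drift. The two expectations equal $\rho^n\widetilde\E[1/\sum_{k\le n}e^{S_k}]$ and $\rho^n\widetilde\E\min_{k\le n}e^{-S_k}$. Both are of order $\rho^n$, because $1\le\sum_{k\ge0}e^{S_k}<\infty$ almost surely.

Otherwise the tilted walk is centered. We use the following ballot estimates, which hold for every centered walk with bounded nonconstant steps; see \cite{kozlov} and \cite[(2.8) and Lemmas 2.2, 2.3, 2.5]{as}. For $x,z\ge0$, let $E_n(x)=\{x+S_j\ge0\text{ for all }j\le n\}$. Then
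\begin{align*}
\widetilde\PP(E_n(x))&\le\frac{C(1+x)}{(n+1)^{1/2}},&
\widetilde\PP\big(E_n(x),\,z\le x+S_n\le z+1\big)&\le\frac{C(1+x)(1+z)}{(n+1)^{3/2}},\\
\widetilde\PP(E_n(0))&\ge\frac c{(n+1)^{1/2}},&
\widetilde\PP\big(E_n(0),\,S_n\le C\big)&\ge\frac c{(n+1)^{3/2}}.
\end{align*}
Fix $\beta\ge0$. Let $\alpha=1/2$ if $\beta=0$, and $\alpha=3/2$ otherwise. Summing over integers $z$ when $\beta>0$, we get
\begin{equation}\label{eq:ballot}
\widetilde\E[e^{-\beta(x+S_n)};E_n(x)]\le\frac{C(1+x)}{(n+1)^{\alpha}},\qquad
\widetilde\E[e^{-\beta S_n};E_n(0)]\ge\frac c{(n+1)^{\alpha}}.
\end{equation}
The same bounds hold for $-S$. For $\beta=1-s_0$ we have $\alpha=\nu$. We also use
\begin{equation}\label{eq:conv}
\sum_{k=0}^n(k+1)^{-3/2}(n-k+1)^{-\nu}\le C(n+1)^{-\nu}.
\end{equation}

Let $F_n=\{S_j\le0\text{ for all }j\le n\}$. For the upper bound, split according to a time $k$ at which $S$ is maximal, and reverse the first $k$ steps:
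\[
\E^*\min_{k\le n}e^{S_n-S_k}\le\sum_k\PP^*(E_k(0))\,\E^*[e^{S_{n-k}};F_{n-k}]
=\rho^n\sum_k\widetilde\E[e^{-s_0S_k};E_k(0)]\,\widetilde\E[e^{(1-s_0)S_{n-k}};F_{n-k}].
\]
This is at most $CA_n$ by \eqref{eq:ballot} and \eqref{eq:conv}. For the lower bound, Cauchy--Schwarz gives
\[
\E^*\frac{e^{S_n}}{\sum_ke^{S_k}}\ge\rho^n\,\frac{\big(\widetilde\E[e^{(1-s_0)S_n};F_n]\big)^2}{\sum_k\widetilde\E[e^{(1-s_0)S_n+S_k};F_n]} .
\]
The numerator is at least $c(n+1)^{-2\nu}$. By the Markov property and \eqref{eq:ballot}, the $k$-th term of the denominator is at most
\[
C(n-k+1)^{-\nu}\,\widetilde\E[(1+|S_k|)e^{S_k};F_k]\le C(n-k+1)^{-\nu}(k+1)^{-3/2},
\]
where we used $(1+x)e^{-x}\le2e^{-x/2}$ for $x\ge0$. Now apply \eqref{eq:conv}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neg}]
For $n\le h$, distinct prefixes read distinct lists, so the law of $Z_n$ depends on neither $h$ nor the prompt. Splitting texts by their first disagreement with $Y$ gives $\E^*[Z_n\mid Y,\xi]\le w_1\sum_{k\le n}e^{S_k}$. Since $x^{s_0}$ is concave and subadditive,
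\[
\E_\PP Z_n^{1+s_0}=\E^*Z_n^{s_0}\le w_1^{s_0}\sum_k\rho^k\le C .
\]
As $\E_\PP Z_n=1$, H\"older's inequality gives $\PP(Z_n\ge1/2)\ge c_0$ for a constant $c_0>0$.

At depth $j\le n$ there are at least $2^j$ prefixes of weight at least $(\mu_{\min}w_0)^j$, and their subtrees are independent. Hence
\[
\PP\big(Z_n<\tfrac12(\mu_{\min}w_0)^j\big)\le(1-c_0)^{2^j}.
\]
For $j>n$ this probability is zero, because $Z_n\ge w_0^n$. Summing over $j$ bounds $\E_\PP[1/Z_n]$ uniformly.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\varepsilon=A_L+B_h+1/T$. Lemma \ref{lem:overlap}(c) gives $o_{n\wedge L}\le C(\rho^n+\varepsilon)$ for all $n$. Proposition \ref{prop:upper} then gives the upper bound.

For the lower bound, Proposition \ref{prop:identity} shows that every feasible watermark has $\Dist(q)-d(\Delta)\ge\KL(\Q\|\PP^*)/T$. Every watermark has lookahead $\infty$. We apply Proposition \ref{prop:lower} with that lookahead and $n=C_0h$. Its hypotheses hold by Lemma \ref{lem:overlap}(b) and (c), since $\sum_{j<n}o_j\le C(1+hB_h)\le C$. Hence $\KL(\Q\|\PP^*)\ge c(1+TB_h)$. This suffices if $A_L\le B_h$.

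If $A_L>B_h$, then $L$ is finite, and we apply Proposition \ref{prop:lower} with lookahead $L$ and $n=L+1$. Here $\sum_{j\le L}o_j\le C(1+(L+1)A_L)\le C$. For $t\ge r+n$ we have $\F_r\subset\HH_{t-L}$, so Lemma \ref{lem:overlap}(a) gives $\E^*[O_t\mid\F_r]\ge cA_L$. Hence $\KL(\Q\|\PP^*)\ge c(1+TA_L)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}
\begin{proof}
Absorb the emitted prefix into the prompt, and write $Z_t=Z_{0,t}$ and $X_n=\pi_{0,n}(W_n)$. As in \eqref{eq:split}, $X_n=U_0/Z_n+\sum_{k=1}^{n-h}U_k/Z_n$, where $U_0$ is the weight of $Y_{\le n}$. Each term is at most $1$, and $\E^*[Z_k/Z_n]=\E_\PP Z_k=1$. By H\"older's inequality,
\[
\E^*\frac{U_k}{Z_n}\le\E^*\Big[\Big(\frac{U_k}{Z_k}\Big)^{\frac s{1+s}}\Big(\frac{Z_k}{Z_n}\Big)^{\frac s{1+s}}\Big]\le\Big(\E^*\Big(\frac{U_k}{Z_k}\Big)^s\Big)^{\frac1{1+s}} .
\]
The hypothesis gives $\E^*U_0^s\le b\,e^{-s(H_0-D)n}$.

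For $k\ge1$, let $\bar p$ be the law of $(Y_{k+1},\dots,Y_n)$ under $\PP^*(\cdot\mid K_{\le k})$. It is a mixture of continuation laws of $p$, so it satisfies the same $\ell^{1+s}$ bound. The texts counted in $U_k$ read uniform lists at positions $k+1,\dots,k+h$ and have the colors of $Y$ afterwards. So
\[
\E^*[U_k/Z_k\mid K_{\le k},Y,\xi]\le\bar p(Y_{k+1},\dots,Y_n)\prod_{i=k+h+1}^nw(\xi_i).
\]
By H\"older's inequality, $\sum_zp(z\mid Y_{\le k})\,\bar p(z)^s\le b\,e^{-sH_0(n-k)}$. Together with conditional Jensen, this gives
\[
\E^*(U_k/Z_k)^s\le b\,e^{-sH_0h}\,e^{-s(H_0-D)(n-h-k)}.
\]
Summing the geometric series over $k$, we obtain
\[
o_n\le C\Big(e^{-\frac s{1+s}(H_0-D)n}+e^{-\frac s{1+s}H_0h}\Big).
\]
Propositions \ref{prop:identity} and \ref{prop:upper} complete the proof.
\end{proof}

\section{Proofs in Section \ref{sec:disc}}

\subsection{Proof of Proposition \ref{prop:token}}
\begin{proof}
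Let $q_t$ be the law of $Y_t$ given $(K,Y_{<t})$, and let $G_t=\mu(K_{t,W_{t-1}})$. The Gibbs variational principle gives
\[
\KL(q_t\|\mu)\ge\delta\,q_t(K_{t,W_{t-1}})-\log(1-G_t+G_te^\delta),
\]
with equality for the bias $\delta$. When $L=0$, $K_t$ is independent of $Y_{<t}$, so $G_t$ has the law of $G$. Take expectations and sum over $t$ using the chain rule.
\end{proof}

\subsection{Computation of Example \ref{ex}}
Let $\eta=\Delta^2$. The $\chi^2$ bound gives $d(\Delta)\le4\Delta^2$, while $H(\mu)\ge\eta\log(1/\eta)>4\Delta^2$. So Assumption \ref{as} holds. Always choosing the green token has finite distortion, so $\OPT_{h,0}(\Delta)<\infty$. The mass $G$ is uniform on $\{\eta,1-\eta\}$. Hence, for $\delta\ge0$,
\[
\E\log(1-G+Ge^\delta)=\frac\delta2+\frac12\log\big(1+2\eta(1-\eta)(\cosh\delta-1)\big)\le\frac\delta2+\frac{\eta e^\delta}2 .
\]
Proposition \ref{prop:token} with $\delta=\log(2/\Delta)$ gives $\OPT_{h,0}(\Delta)\ge\Delta\log(2/\Delta)-\Delta$.

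\subsection{Proof of Proposition \ref{prop:threshold}}
\begin{proof}
Take a feasible watermark with finite distortion. Let $P_\gamma$ be the i.i.d.\ Bernoulli$(\gamma)$ law on $\{0,1\}^T$, and let $S_T=\sum_t\log(\mu(Y_t)w(\xi_t))$. The marginal laws of text and colors satisfy $\Q(y,\xi)\le P_\gamma(\xi)$ and $\PP^*(y,\xi)=e^{S_T}P_\gamma(\xi)$. Hence
\[
\E_\Q S_T\le\E_\Q\log\frac{\PP^*(Y,\xi)}{\Q(Y,\xi)}\le0 .
\]
Now $m'(0)>0$, so $m(-s)<1$ for some $s\in(0,1)$. The Donsker--Varadhan inequality gives
\[
\KL(\Q\|\PP^*)\ge-s\,\E_\Q S_T-T\log m(-s)\ge-T\log m(-s).
\]
Proposition \ref{prop:identity} yields the claim with $c=-\log m(-s)$.
\end{proof}

\end{document}
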